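# Overlap Can Break Generalization While Optimization Succeeds: A Sharp Threshold for Convex Randomized Subspace Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized subspace descent (RSD) multiplies each full gradient by a fresh random orthogonal projector $Q$. When $M=\mathbb EQ$ has condition number $\kappa$, Liang et al. obtain a one-step stability estimate for $\eta L_f\le 2/\kappa$ and leave the excess risk open. For every fixed sampling law with $M\succ0$, we determine which constant steps $\eta\le1/L_f$ generalize at a polynomial rate. We consider nonnegative, convex, Lipschitz, $L_f$-smooth losses with a bounded minimizer, and $Q$ acts on a parameter matrix with arbitrarily many columns. The answer depends on the *overlap number* $\chi=\lambda_{\max}(\mathbb E[QM^{-1}Q])$. If $\eta L_f\chi\le2$, the worst-case excess risk at the best horizon is $\Theta(\min\{1,\sqrt{\kappa/N}\})$. If $\eta L_f\chi>2$, it lies between $\Omega(\log^{-3}N)$ and $O(\log^{-1}N)$, with constants depending on the law and the step. The training error is $O(1/T)$ on both sides. Hence $2/\kappa$ cannot be improved as a function of $\kappa$, and three subspaces suffice to break the step $1/L_f$. Finally, at a fixed step size, RSD learns uniformly over all laws with $\kappa\le\kappa_N$ if and only if $\kappa_N=o(\log N)$.

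## 1 Introduction

Subspace methods lower the cost of an update by moving in only a few directions at a time. Liang et al. [1] recently studied what this does to population risk. Under joint isotropy, $\mathbb EQ=\alpha I$, they prove the convex excess-risk bound $O(\alpha^{-1/4}N^{-1/2})$. Its dependence on the coverage $\alpha$ is milder than the $1/\alpha$ slowdown of optimization.

A family of overlapping subspaces is rarely isotropic. Appendix E.1 of [1] therefore considers a general mean projector with condition number $\kappa$. It proves expected nonexpansiveness for $\eta\le2/(\kappa L_f)$ but gives no risk bound. Optimization needs no such reduction of the step, which raises a question:

*Does anisotropic sampling really need a smaller step in order to generalize?*

Three obstacles stand in the way. *(i)* The spectrum of the mean projector does not record how the subspaces overlap. *(ii)* Mean-square growth of a perturbation can come from rare events, and it must be sustained along the trajectory of a single convex function. *(iii)* An unstable algorithm may still generalize.

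We address (i) with the overlap number $\chi$. For (ii), we construct a smooth convex loss that exposes only a small fraction of the perturbation to each random projector, so that growth in mean square becomes growth with high probability. For (iii), we make the amplified perturbation identify the training sample. Table 1 summarizes the results.

**Table 1:** Early-stopped convex excess risk for $L_f=1$ and $\eta\le1$. Our rows use Assumption 4.1, which adds Lipschitz continuity to the setting of [1].

| Sampling law | Step size | Excess risk | Source |
|---|---|---|---|
| Isotropic | $1$ | $O(\alpha^{-1/4}N^{-1/2})$ | [1] |
| Anisotropic | $\eta\le2/\kappa$ | no bound given | [1] |
| Every law | $\eta\le2/\chi$ | $\Theta(\min\{1,\sqrt{\kappa/N}\})$ | Theorem 4.3 |
| Every fixed law | $\eta>2/\chi$ | $\Omega(\log^{-3}N)$, $O(\log^{-1}N)$ | Theorem 4.5, Proposition 4.7 |
| Worst law with $\kappa\le\log N$ | any fixed $\eta$ | $\Theta(1)$ | Theorem 4.8 |

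Our contributions, all under Assumption 4.1, are as follows.

- **Every sampling law has an exact threshold.** Among steps $\eta\le1/L_f$, a polynomial dimension-free rate holds if and only if $\eta L_f\chi\le2$. Above the threshold, with high probability every iterate is bad, so validation-based stopping does not help.
- **Below the threshold, anisotropy costs exactly $\sqrt\kappa$.** The upper and lower bounds match for every law, up to universal constants. Coverage does not enter the rate.
- **Logarithmic anisotropy can prevent learning.** For each fixed step, some law with $\kappa=O(\log N)$ keeps the excess risk above a constant at all times, with probability at least $1/2$. The order $\log N$ is optimal.

## 2 Related work

**Randomized Subspace Descent.** Convergence of coordinate and subspace methods is studied in [2, 3, 4]. A normalized version of $\mathbb E[QM^{-1}Q]$ governs accelerated Gauss–Seidel and sketch-and-project methods [5, 6]. Here this matrix governs the generalization of the unaccelerated method. Wang et al. [7] began the stability analysis of randomized coordinate descent, and Wu et al. [8] obtained a dimension-free $O(N^{-1/2})$ rate for it. The closest work is [1], from which we take the $M^{-1}$-weighted norm. These three stability analyses give upper bounds only.

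**Stability-based Generalization Analysis.** We use the standard link between stability and generalization [9, 10]. Vary et al. [11] study the stability of preconditioned SGD. Zhang et al. [12] prove excess-risk lower bounds for GD on smooth convex losses. Attia and Koren [13] show that Nesterov's method is exponentially unstable on such losses, by letting the curvature change along the trajectory. We use that principle with a different source of growth, and we bound the population risk itself.

**Overfitting Constructions.** Feldman [14] used nearly orthogonal directions that are penalized only by unseen examples. Amir et al. [15] showed that GD overfits on nonsmooth losses. Schliserman et al. [16] and Livni [17] reduced the dimension by encoding the sample in the iterate and decoding it with a sample-independent term. We borrow these devices. Smoothing a maximum to obtain smooth hard instances follows [18]. Risking a small fraction to turn expected gain into typical growth is Kelly's idea [19].

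## 3 Preliminaries

### 3.1 Problem formulation

The parameter is a matrix $x\in\mathbb R^{k\times D}$, with the Frobenius inner product and norm. For a loss $f(x;\xi)$ and an i.i.d. sample $\mathcal S=(\xi_1,\dots,\xi_N)$, write
$$F(x)=\mathbb E_\xi f(x;\xi),\qquad F_{\mathcal S}(x)=\frac1N\sum_{i=1}^Nf(x;\xi_i).$$

### 3.2 Algorithm

A *sampling law* is the distribution of a nonzero orthogonal projector $Q$ on $\mathbb R^k$ with $M:=\mathbb EQ\succ0$. RSD draws $Q_0,Q_1,\dots$ independently of each other and of the data, and runs
$$x^0=0,\qquad x^{t+1}=x^t-\eta\,Q_t\nabla F_{\mathcal S}(x^t).\tag{1}$$
For $D=1$ this is the method of [1, Appendix E.1]. For general $D$ it is the same method with projector $I_D\otimes Q$. Up to transposition, this is the form of the low-rank update in [1, Appendix E.2]. Letting $D$ grow allows us to ask dimension-free questions about one fixed law.

Let $c$ and $C$ be the smallest and largest eigenvalues of $M$, and let $\kappa=C/c$.

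**Definition 3.1** (Overlap number). Let $R:=\mathbb E[QM^{-1}Q]$ and $\chi:=\lambda_{\max}(R)$.

Replacing $Q$ by $I_D\otimes Q$ changes none of $c,C,\chi$. With $\|y\|_*:=\|M^{-1/2}y\|$, expanding the square gives, for fixed $y$ and $h$,
$$\mathbb E\|y-\eta Qh\|_*^2=\|y\|_*^2-2\eta\langle y,h\rangle+\eta^2\langle h,Rh\rangle.\tag{2}$$
Since $M^{-1}\preceq I/c$, we also have $R\preceq M/c$.

### 3.3 Stability and generalization

**Lemma 3.2** ([9, 10]). *Suppose the losses are $1$-Lipschitz. Suppose also that, for all datasets differing in one example, the two runs with shared projectors satisfy $\mathbb E\|x^T-x'^T\|\le\varepsilon$. Then $\mathbb E[F(x^T)-F_{\mathcal S}(x^T)]\le\varepsilon$.*

## 4 Theoretical results

### 4.1 Basic assumptions

We normalize $L_f=1$. In general, $\eta$ stands for $\eta L_f$. Throughout, $0<\eta\le1$ and $N\ge8$.

**Assumption 4.1.** Every $f(\cdot;\xi)$ is nonnegative, convex, $1$-smooth and $1$-Lipschitz, with $f(0;\xi)\le1$. The risk $F$ has a minimizer $x^\star$ with $\|x^\star\|\le1$.

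An *instance* is a choice of $D$, a data distribution and a loss satisfying Assumption 4.1. For a given law and step, define
$$\mathcal R_N:=\inf_{T\ge0}\ \sup_{\text{instances}}\ \mathbb E[F(x^T)-F(x^\star)].$$

**Proposition 4.2** (Optimization for every law). *For every dataset, every comparator $y$ and every $T\ge1$,*
$$\mathbb E[F_{\mathcal S}(x^T)\mid\mathcal S]-F_{\mathcal S}(y)\le\frac{\|y\|^2+2}{2c\eta T}.$$

This bound has no condition on $\chi$. See Appendix B.1 for the proof.

### 4.2 Below the threshold

**Theorem 4.3** (Exact rate below the threshold). *If $\eta\chi\le2$, then every instance and every $T\ge1$ satisfy*
$$\mathbb E[F(x^T)]-F(x^\star)\le\frac{3}{2c\eta T}+\frac{1+10C\eta T}{N}.\tag{3}$$
*Moreover, for a universal constant $c_0>0$,*
$$c_0\min\{1,\sqrt{\kappa/N}\}\le\mathcal R_N\le23\min\{1,\sqrt{\kappa/N}\}.$$
*The lower bound does not require $\eta\chi\le2$.*

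*Remark 4.4* (Coverage). Isotropic laws have $\kappa=\chi=1$. For Lipschitz losses, the factor $\alpha^{-1/4}$ in [1] can therefore be removed, as was known for coordinate descent [8]. See Appendix B.2 for the proof of the theorem.

### 4.3 Above the threshold

**Theorem 4.5** (Overfitting for every law above the threshold). *Fix a sampling law and a step with $\eta\chi>2$. There are $c_1,C_1,N_1>0$, depending only on the law and $\eta$, such that the following holds. For every $N\ge N_1$ there is an instance with $D\le C_1N\log N$ on which, for every sample,*
$$\Pr\Big(F(x^t)-F(x^\star)\ge\frac{c_1}{\log^3N}\ \text{ for all }t\ge0\ \Big|\ \mathcal S\Big)\ge1-\frac1N.$$
*Every empirical risk of this instance has a minimizer of norm at most $1$.*

*Remark 4.6* (Source of the growth). Suppose a perturbation $w$ changes the gradient by $h$, and cocoercivity is tight: $\langle h,w\rangle=\|h\|^2$. By (2), the expected change of $\|w\|_*^2$ is $\eta\langle h,(\eta R-2I)h\rangle$. This is positive when $h$ is close to the top eigenspace of $R$, even if $h$ is small and nearly orthogonal to $w$. We place almost all of $h$ in unused columns, which makes the variance of the relative change negligible compared with its mean. See Appendix B.3.

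By Proposition 4.2, the expected training error on this instance is at most $3/(2c\eta T)$. The next bound shows that the worst-case rate is indeed polylogarithmic.

**Proposition 4.7** (Upper bound for every law). *For every law and every $\eta\le1$,*
$$\mathcal R_N\le\frac{9\kappa}{\log N}+\frac{41}{\sqrt N}.$$

This bound becomes vacuous when $\kappa$ reaches order $\log N$. At that point learning can fail.

**Theorem 4.8** (Constant excess risk). *For every $\eta\in(0,1]$ there are $K_\eta$ and $N_\eta$ such that the following holds. For all $N\ge N_\eta$ and $\bar\kappa\ge2$, there are a finitely supported law with $c\ge1/\bar\kappa$, hence $\kappa\le\bar\kappa$, and an instance on which, for every sample,*
$$\Pr\big(F(x^t)-F(x^\star)\ge10^{-3}\ \text{ for all }t\ge0\ \big|\ \mathcal S\big)\ge\tfrac34\exp\Big(-\frac{K_\eta\log N}{\bar\kappa}\Big).$$
*Here $k\le K_\eta\log^2N$ and $D\le K_\eta N\log N$, and every empirical risk has a minimizer of norm at most $1$.*

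Appendices B.2 and B.4 prove these two results. Together they give the following characterization.

**Corollary 4.9** (Tolerable anisotropy). *Fix $\eta\in(0,1]$ and a sequence $\kappa_N\ge2$. The supremum of $\mathcal R_N$ over all laws with $\kappa\le\kappa_N$ tends to zero if and only if $\kappa_N=o(\log N)$.*

With the step $\eta=\min\{1,2/\chi\}$, Theorem 4.3 replaces this condition by $\kappa_N=o(N)$.

### 4.4 Practical interpretation

The threshold can be computed from the law before any data are seen.

**Proposition 4.10** (Computing the overlap number).

*(a) We have $1\le\chi\le\kappa$. Moreover, $\chi=1$ if and only if $QM=MQ$ almost surely.*

*(b) If the support of the law is $\{\Pi_1,\dots,\Pi_m\}$, then $\chi\le\lambda_{\max}(\sum_i\Pi_i)\le m$. The first inequality is an equality when the ranges are linearly independent.*

See Appendix B.5 for the proof.

**Laws that tolerate the usual step.** Coordinate blocks have $\chi=1$, even if they intersect or are sampled unevenly. Any law on two subspaces has $\chi\le2$. In both cases Theorem 4.3 applies at $\eta=1$.

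**Three subspaces.** Take three unit vectors in $\mathbb R^3$ with common pairwise angle $\vartheta\in(0^\circ,90^\circ]$, and sample their lines with any positive probabilities. Then $\chi=1+2\cos\vartheta$. At $\eta=1$, the rate is $N^{-1/2}$ for $\vartheta\ge60^\circ$ and only polylogarithmic for $\vartheta<60^\circ$.

**Sharpness of the condition in [1].** Let $\bar\kappa>2/\eta$. Sample uniformly among $m$ unit vectors in $\mathbb R^m$ with pairwise inner product $b=(\bar\kappa-1)/(m-1+\bar\kappa)$. Their Gram matrix has eigenvalues $1+(m-1)b$ and $1-b$. Hence $\kappa=\bar\kappa$ and $\chi=(1-b)\bar\kappa$, so Theorem 4.5 applies for large $m$. Thus $\eta\le2/\kappa$ is the best possible condition stated in terms of $\kappa$ alone.

## 5 Conclusion

For smooth convex Lipschitz losses and constant steps $\eta\le1/L_f$, the overlap number decides whether RSD has a polynomial dimension-free rate. When it does, the condition number of the mean projector determines that rate. The $O(1/T)$ optimization guarantee holds on both sides of the threshold.

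**Limitations and future work.** We do not close the gap between $\log^{-3}N$ and $\log^{-1}N$ for a fixed law above the threshold. The lower bounds use worst-case losses whose dimension grows with $N$, and the law in Theorem 4.8 also depends on $N$. We do not treat varying step sizes or stochastic gradients.

## A Technical lemmas and definitions

### A.1 Moreau envelopes

For a finite convex function $g$, let $\tilde g(y)=\min_{y'}\{g(y')+\frac12\|y-y'\|^2\}$. The minimizer $\hat y$ is the *proximal point* of $y$. We use the following standard facts [20].

- The envelope is convex and $1$-smooth, and $\tilde g\le g$. It inherits nonnegativity and Lipschitz constants from $g$.
- We have $\nabla\tilde g(y)=h$ if and only if $h\in\partial g(y-h)$. In that case $\hat y=y-h$.
- If $g\ge A$ with $A$ affine, then $\tilde g\ge A-\frac12\|\nabla A\|^2$.
- The envelope of the distance to a closed convex set is $H(\mathrm{dist})$. Here $H(r)=r^2/2$ for $|r|\le1$, and $H(r)=|r|-1/2$ otherwise.

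Suppose $g$ is a maximum of convex pieces. We call a piece $g_1$ *active at $y$* if it attains the maximum at the proximal point of $y$ for $g_1$. By the second fact, $\nabla\tilde g(y)=\nabla\tilde g_1(y)$ in that case.

**Lemma A.1** (Envelope of a hinge). *Let $G$ be convex, positively homogeneous and $\Lambda$-Lipschitz. Let $\theta>0$, and let $h$ be the gradient at $y$ of the envelope of $\theta\max\{G,0\}$. Then $h=\tau g$, where $g\in\partial G(\hat y)$, $\tau\ge0$ and $\tau\ge\min\{\theta,G(y)/\Lambda^2\}$.*

*If also $0<G(y)<\theta$ and all subgradients of $G$ have norm at least $1$, then $\tau\le G(y)$ and $\langle h,y\rangle=\|h\|^2$. In particular, $\|\hat y\|\le\|y\|$.*

*Proof.* The subdifferential rule for a maximum gives $h=\tau g$ with $\tau\in[0,\theta]$. Moreover, $G(\hat y)\le0$ if $\tau<\theta$, and $G(\hat y)\ge0$ if $\tau>0$. If $\tau<\theta$, Lipschitz continuity gives $G(y)\le\tau\Lambda^2$. This proves the first claim.

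Under the extra hypotheses $\tau>0$, and homogeneity gives
$$0\le G(\hat y)=\langle g,y-\tau g\rangle\le G(y)-\tau.$$
Thus $\tau\le G(y)<\theta$, so $G(\hat y)=0$. This says that $\langle h,y-h\rangle=0$. ∎

### A.2 A template for the hard instances

**Registers and real variables.** A *register* is a group of $k'$ columns of the parameter, that is, an element of $\mathbb M=\mathbb R^{k\times k'}$. Fix $U,V\in\mathbb M$ of norm one, and suppose $\omega_t:=\|Q_tV\|^2\ge\omega_*>0$ almost surely.

We store each *real variable* as $\langle V,\cdot\rangle$ in its own register, on which the loss does not otherwise depend. Under (1), such a variable takes an ordinary gradient step of size $\eta\omega_t$. This storage preserves Assumption 4.1.

**The template.** Fix a symmetric $k\times k$ matrix $0\preceq B\preceq I$, numbers $\epsilon,\beta\in(0,1]$ and $\gamma\in(0,1/6]$, and integers $1\le n_1<n$. Fix also weights $\theta_s\ge0$ and affine functions $A_0,\dots,A_n$ on $\mathbb M$. Put $\lambda=N^{-2}$ and $\sigma=N^{-8}$.

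The state is $y=(X,\zeta,w,p)$. The register $X$ is a clock, and $w=(w_0,\dots,w_n)\in\mathbb M^{n+1}$ is the perturbation. The real variable $\zeta$ measures the stored sample, and the real variable $p$ records that $w$ has become large. Write $|w|^2=\sum_s\|Bw_s\|^2$ and $w_{<s}=(w_0,\dots,w_{s-1})$. Define
$$q_s(y)=\begin{cases}0,&s=0,\\ \lambda\zeta+\sigma\,(1-\langle V,w_0\rangle)_+,&1\le s\le n_1,\\ \theta_s\,(\epsilon|w_{<s}|-\langle U,w_s\rangle)_+,&n_1<s\le n,\end{cases}$$
$$\varphi(y)=\max\Big\{0,\ \max_s\,[A_s(X)+q_s(y)]\Big\},\qquad\psi(y)=\tfrac12(|w|-\beta p)_+.$$
We call $A_s+q_s$ *piece $s$*. Pieces $1,\dots,n_1$ create a small perturbation, and the later pieces amplify it. The template is *admissible* if:

(a) $\varphi$ is $1$-Lipschitz and $\varphi(0)\le1$;

(b) some $X^\star$ with $\|X^\star\|\le3/4$ has $A_s(X^\star)\le-\lambda$ for all $s$;

(c) piece $0$ is active at $y=0$.

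The data will be uniform on $\{1,\dots,2N\}$. Let $\mathbf 1_\xi$ be the basis vectors of $\mathbb R^{2N}$, and let $\mu=\frac1N\sum_i\mathbf 1_{\xi_i}$ be the histogram of the sample. The *reduced run* $(y^t)$ is RSD from $0$, with the same projectors, on
$$(1-3\gamma)\tilde\varphi(y)+\gamma\tilde\psi(y)+\tfrac\gamma2(\zeta-\|\mu\|/2)^2.$$

**Lemma A.2** (From the reduced run to population risk). *Let the template be admissible, and let $N$ be large in terms of $\eta,\gamma,\omega_*$. Then $p^t$ is nondecreasing, and $2/N\le\zeta^t\le1/2$ for $t\ge1$. There is an instance with $D=O(k'nN)$ such that, for every sample, almost surely for all $t$,*
$$F(x^t)-F(x^\star)\ge\max\Big\{\tfrac12\big(A_n(X^t)-\tfrac12\|\nabla A_n\|^2\big),\ \tfrac\gamma2H\big(p^t/\sqrt{10}\big)\Big\}.\tag{4}$$
*Every empirical risk of this instance has a minimizer of norm at most $1$.*

*Proof.* **Step 1: the real variables.** The reduced objective is nonincreasing in $p$, so $p^t$ is nondecreasing. We have $\partial_\zeta\tilde\varphi\in[0,\lambda]$ and $N^{-1/2}\le\|\mu\|\le1$. Hence $\zeta^{t+1}$ is a convex combination of $\zeta^t$ and a number in $[\frac12N^{-1/2}-\lambda/\gamma,\ \frac12]$, with weight $\eta\gamma\omega_t$ on the latter. For large $N$ this gives the bounds on $\zeta^t$.

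**Step 2: code vectors.** There are $\binom{3N-1}{N}\le8^N$ histograms. For distinct histograms $\mu,\nu$, the integer vectors $N\mu,N\nu$ are not parallel and have norm at most $N$. Their Gram determinant is at least $1$, so
$$\frac{\langle\mu,\nu\rangle}{\|\mu\|\|\nu\|}\le1-\tfrac12N^{-4}.\tag{5}$$

Choose unit vectors $\bar v_\nu\in\mathbb R^{34N}$, one per histogram, with pairwise inner products at most $1/2$. Normalized random sign vectors work with positive probability, by Hoeffding's inequality and $64^Ne^{-34N/8}<1$. Put $J=34N+1$ and $v_\nu=(1,\bar v_\nu)/\sqrt2\in\mathbb R^J$. These unit vectors have nonnegative inner products.

Let $\mathcal C_\xi$ be the convex cone generated by $\{v_\nu:\nu(\xi)>0\}$. If $\mu(\xi)=0$, the vector $(-\frac12,\bar v_\mu)$ has nonpositive inner product with all of $\mathcal C_\xi$. Its norm is $\sqrt5/2$, and its inner product with $v_\mu$ is $1/(2\sqrt2)$. Therefore
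$$\mathrm{dist}(v_\mu,\mathcal C_\xi)\ge1/\sqrt{10}\qquad\text{whenever }\mu(\xi)=0.\tag{6}$$

**Step 3: the instance.** The parameter is $x=(X,z,w^{(1)},\dots,w^{(J)},\mathbf p)$. Here $w^{(i)}\in\mathbb M^{n+1}$, while $z\in\mathbb R^{2N}$ and $\mathbf p\in\mathbb R^J$ consist of real variables. For each histogram $\nu$, define
$$\pi_\nu x=\Big(X,\ \frac{\langle\nu,z\rangle}{\|\nu\|},\ \sum_iv_\nu(i)\,w^{(i)},\ \langle v_\nu,\mathbf p\rangle\Big).$$
This linear map satisfies $\pi_\nu\pi_\nu^*=I$. Put $\Phi=\max_\nu\varphi\circ\pi_\nu$ and $\Psi=\max_\nu\psi\circ\pi_\nu$, and set
$$f(x;\xi)=(1-3\gamma)\tilde\Phi(x)+\gamma\tilde\Psi(x)+\gamma H(\|z-\tfrac12\mathbf 1_\xi\|)+\gamma H(\mathrm{dist}(\mathbf p,\mathcal C_\xi)).$$
This is a convex combination of envelopes of nonnegative, convex, $1$-Lipschitz functions, and $f(0;\xi)\le1$.

Let $x^\star$ have $X=X^\star$, $z=\frac12\mathbb E\mathbf 1_\xi$, and all other entries zero. By (b), the first term vanishes there, and so do the second and fourth. The third term is in its quadratic range, so its expectation has zero gradient. Thus $x^\star$ minimizes each of the four terms of $F$, and $\|x^\star\|^2\le\frac9{16}+\frac14<1$. Taking $z=\mu/2$ gives an empirical minimizer with the same bound.

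**Step 4: the trajectory.** We show by induction that $x^t=\pi_\mu^*y^t$. The map $\pi_\mu^*$ commutes with multiplying registers by $Q_t$ and real variables by $\omega_t$. It therefore suffices to compare gradients.

Let $\hat y=(\hat X,\hat\zeta,\hat w,\hat p)$ be the proximal point of $y^t$ for $\varphi$. For $\nu\ne\mu$, Step 2 gives
$$\pi_\nu\pi_\mu^*\hat y=(\hat X,\tau_1\hat\zeta,\tau_2\hat w,\tau_2\hat p),\qquad\tau_1\le1-\tfrac12N^{-4},\quad\tau_2\in[0,1].$$
This scaling increases no $q_s$:

- For $s>n_1$, the function $q_s$ is nonnegative and positively homogeneous.
- For $1\le s\le n_1$ and $t\ge1$, the hinge term rises by at most $\sigma$. Since $\hat\zeta\ge\zeta^t-\lambda\ge1/N$, the linear term falls by at least $N^{-7}/2\ge\sigma$.
- For $t=0$, condition (c) gives $\hat\zeta=0$ and $\hat w=0$, so nothing changes.

Hence $\nu=\mu$ attains the maximum defining $\Phi$ at $\pi_\mu^*\hat y$. It follows that $\pi_\mu^*(y^t-\hat y)\in\partial\Phi(\pi_\mu^*\hat y)$, so $\nabla\tilde\Phi(x^t)=\pi_\mu^*\nabla\tilde\varphi(y^t)$. The same argument applies to $\Psi$, by homogeneity.

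The third term is in its quadratic range, and its empirical gradient is $\gamma(z-\mu/2)=\gamma(\zeta^t-\|\mu\|/2)\mu/\|\mu\|$. The fourth term has zero gradient on training examples, because $p^tv_\mu\in\mathcal C_\xi$ for those examples. This completes the induction.

**Step 5: the risk.** Each of the four terms contributes a nonnegative amount to $F(x^t)-F(x^\star)$. The first bound in (4) follows from $\Phi\ge A_n$ and $1-3\gamma\ge1/2$. The second follows from (6), since a fresh example lies outside the sample with probability at least $1/2$. ∎

## B Detailed proofs of major theorems

### B.1 Proof of Proposition 4.2

Let $g=\nabla F_{\mathcal S}(x^t)$, and let $\mathbb E_t$ average over $Q_t$. Smoothness gives $F_{\mathcal S}(x^{t+1})\le F_{\mathcal S}(x^t)-\frac\eta2\|Q_tg\|^2$. Combining this with (2), convexity and $R\preceq M/c$ gives
$$\mathbb E_t\|x^{t+1}-y\|_*^2\le\|x^t-y\|_*^2-2\eta\big(F_{\mathcal S}(x^t)-F_{\mathcal S}(y)\big)+\frac{2\eta}c\big(F_{\mathcal S}(x^t)-\mathbb E_tF_{\mathcal S}(x^{t+1})\big).$$
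Take expectations and sum over $t<T$. The claim follows because $F_{\mathcal S}(x^t)$ is nonincreasing and lies in $[0,1]$, and $\|y\|_*^2\le\|y\|^2/c$. ∎

### B.2 Proofs of Theorem 4.3 and Proposition 4.7

Let $\Delta_t=x^t-x'^t$ be the difference of two coupled runs on neighboring datasets. Then $\Delta_{t+1}=\Delta_t-\eta Q_t(h+b)$, where $h=\nabla F_{\mathcal S}(x^t)-\nabla F_{\mathcal S}(x'^t)$ and $\|b\|\le2/N$. Cocoercivity gives $\|h\|^2\le\langle h,\Delta_t\rangle$, so $\|h\|\le\|\Delta_t\|$.

**Upper bound in Theorem 4.3.** By (2) and $\eta R\preceq2I$,
$$\mathbb E_t\|\Delta_{t+1}\|_*^2\le\|\Delta_t\|_*^2-2\eta\langle\Delta_t-\eta Rh,b\rangle+\eta^2\langle b,Rb\rangle\le\|\Delta_t\|_*^2+\frac{12\eta}N\|\Delta_t\|+\frac{8\eta}{N^2}.$$
Put $\delta_t^2=C\,\mathbb E\|\Delta_t\|_*^2$, which is at least $\mathbb E\|\Delta_t\|^2$. Then
$$\delta_{t+1}^2\le\delta_t^2+\frac{12\eta C}N\delta_t+\frac{8\eta C}{N^2}.$$
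If $\delta_t\le\delta$ with $\delta\ge1/N$, the right side is at most $(\delta+10\eta C/N)^2$. Hence $\delta_T\le(1+10\eta CT)/N$.

Lemma 3.2 and Proposition 4.2 with $y=x^\star$ now give (3). The horizon $T=\lceil\eta^{-1}\sqrt{N/(cC)}\rceil$ gives the bound $23\sqrt{\kappa/N}$, and $T=0$ gives the bound $1$.

**Proposition 4.7.** For any $\chi$, expanding the Euclidean norm gives
$$\mathbb E_t\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2+3\eta C(\|\Delta_t\|+2/N)^2\le\|\Delta_t\|^2+6\eta C(\|\Delta_t\|^2+4/N^2).$$
Thus $\mathbb E\|\Delta_T\|\le2e^{3\eta CT}/N$. Take $T=\lceil\log N/(6\eta C)\rceil$, and apply Lemma 3.2 and Proposition 4.2, using $2e^3<41$.

**Lower bound in Theorem 4.3.** Fix $T$ and put $\tau=C\eta T$. We use two instances.

For the first, let $D=1$ and let $e$ be a unit eigenvector of $M$ with eigenvalue $c$. Take the deterministic loss equal to the envelope of $a|1-\langle e,x\rangle|$, with $a=\frac12\min\{1,\kappa/\tau\}$. Then $\mathbb E\langle e,x^T\rangle\le ac\eta T\le1/2$. The expected excess risk is therefore at least $a/2-a^2/2\ge\frac18\min\{1,\kappa/\tau\}$. This settles the case $\tau<1$.

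For the second, suppose $\tau\ge1$. Let $D=\lfloor\min\{\tau,N/8\}\rfloor$, and let $e$ be a unit eigenvector with eigenvalue $C$. Draw $\xi=(i,b)$ uniformly from $\{1,\dots,D\}\times\{\pm\frac12\}$. Put $f(x;\xi)=H(y_i-b)$, where $y_i$ is the inner product of $e$ with column $i$.

Let $N_i$ count the examples with index $i$, and let $\bar b_i$ be their mean label, or $0$ if there are none. Each step moves $y_i$ toward $\bar b_i$ by the fraction $\eta\|Q_te\|^2N_i/N$. Thus $|y_i|\le1/2$ throughout, $x^\star=0$, and the excess risk is $\frac1{2D}\sum_iy_i^2$. Moreover,
$$\mathbb E[y_i^T\mid\mathcal S]=\big(1-(1-\eta CN_i/N)^T\big)\bar b_i.$$

By Chebyshev's inequality, $N_i\in[\frac N{2D},\frac{3N}{2D}]$ with probability at least $1/2$. On this event the prefactor is at least $1-e^{-1/2}$, and $\mathbb E[\bar b_i^2\mid N_i]=1/(4N_i)\ge D/(6N)$. Jensen's inequality then gives expected excess risk $\Omega(D/N)=\Omega(\min\{1,\tau/N\})$.

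Finally, $\max\{\kappa/\tau,\tau/N\}\ge\sqrt{\kappa/N}$. ∎

### B.3 Proof of Theorem 4.5

Constants in this proof depend only on the law and $\eta$, and $N$ is large. In the template, take
$$k'=n_1=k,\qquad V=I/\sqrt k,\qquad B=\sqrt c\,M^{-1/2},\qquad\beta=1,\qquad\gamma=\epsilon^4.$$
Let $U$ have one nonzero column, equal to a unit top eigenvector of $R$. Then $\omega_t=\operatorname{rank}(Q_t)/k\ge1/k$. Also $|w|^2=c\|w\|_*^2$ and $|w|\le\|w\|\le\sqrt\kappa\,|w|$. Write $\bar\eta=(1-3\gamma)\eta\ge\eta/2$.

We need two facts about $\tilde\psi$. First, for $p\ge0$, its gradient vanishes once $|w|$ is added to $p$. By smoothness,
$$\|\nabla\tilde\psi(y)\|\le|w|.\tag{7}$$
Second, $\tilde\psi$ is even in each register $w_s$, so it does not move a register that is zero.

**Step 1: one amplification step.** Suppose a piece $s>k$ is active, $w_{s'}=0$ for all $s'\ge s$, and $0<|w|<\theta_s$. Apply Lemma A.1 to $G(w)=\epsilon|w_{<s}|-\langle U,w_s\rangle$, with $\Lambda^2=1+\epsilon^2$. It shows that $h=\nabla_w\tilde\varphi$ satisfies
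$$h_s=-\tau U,\qquad\|h_{<s}\|\le\epsilon\tau,\qquad\frac{\epsilon|w|}{1+\epsilon^2}\le\tau\le\epsilon|w|,\qquad\langle h,w\rangle=\|h\|^2,$$
and that the later registers of $h$ are zero.

Define $Z$ by $|w-\bar\eta Qh|^2=(1+Z)|w|^2$. The old registers move by at most $\epsilon^2|w|$ in total, and the new register has norm at most $\epsilon|w|$. Hence $|Z|\le4\epsilon^2$.

Since $R\succeq0$ acts on each column separately, $\langle h,Rh\rangle\ge\chi\tau^2$. Identity (2) then gives
$$\mathbb EZ\ge c\bar\eta\,\frac{\tau^2}{|w|^2}\big(\bar\eta\chi-2-2\epsilon^2\big)=c\eta(\eta\chi-2)\epsilon^2+O(\epsilon^4).$$
By (7), the next iterate $w^+$ differs from $w-\bar\eta Qh$ by at most $\epsilon^4|w|$. Therefore
$$\mathbb E\frac{|w|^2}{|w^+|^2}\le1-\mathbb EZ+O(\epsilon^4)\le1-\varrho\tag{8}$$
for some $\varrho>0$, provided $\epsilon$ is small. This is where $\eta\chi>2$ is used. Fix such an $\epsilon$, small enough that also $\gamma\le\eta2^{-k}/(4k)$.

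**Step 2: the clock.** Put
$$n_0=\lceil19\varrho^{-1}\log N\rceil,\qquad n=k(n_0+2),\qquad a=\frac1{4n},\qquad d=\frac{\eta a}{32kn},$$
$$a_s=a-sd,\qquad\ell_s=\frac{\bar\eta}k\sum_{i<s}a_i,\qquad Y^2=\frac{3nd^2}{4\sqrt\kappa},\qquad\theta_s=Y.$$
Then $a_s\ge a/2$, $\ell_{s+1}-\ell_s\ge8nd$, $\ell_n\le1/4$ and $Y^2\asymp\log^{-3}N$.

Write $\bar X=\langle V,X\rangle$ and $A_s(X)=b_s-a_s\bar X$. Choose the intercepts so that
$$A_n=a_n(\tfrac12-\bar X),\qquad A_s-A_{s+1}=d\Big(a+\frac{\ell_s+\ell_{s+1}}2-\bar X\Big).\tag{9}$$
For $\bar X\ge1/2$, every $A_s$ is at most $A_n$. Hence $b_s\le a/2$ and $A_s(\frac34V)\le-a/8$. Since $a$ and $Y$ tend to zero, conditions (a) and (b) hold.

Let $s_t=\sum_{i<t}\operatorname{rank}Q_i$, and let $t_*$ be the first time with $|w^t|\ge Y$. We claim that the following hold while $t<t_*$ and $s_t\le n$:

- $0\le\bar X^t-\ell_{s_t}\le s_td$;
- $w^t_{s'}=0$ for all $s'\ge s_t$;
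- piece $s_t$ is active.

The first two statements hold at $t=0$. Assume them at time $t$, write $s=s_t$, and consider the proximal point for piece $s$. Its clock value is $\bar X^t+a_s$, which lies in $[a+\ell_s-nd,\ a+\ell_s]$. By (9), $A_s$ exceeds every other $A_{s'}$ there by at least $3nd^2$, and $A_s\ge A_n\ge0$.

At the same point, $\|\hat w\|\le\|w^t\|+\sigma\le2\sqrt\kappa\,Y$. Also $0\le\hat\zeta\le1/2$, directly for $t=0$ and by Lemma A.2 afterwards. Hence every $q_{s'}$ lies between $0$ and $\max\{\lambda,4\sqrt\kappa\,Y^2\}=3nd^2$. So piece $s$ is active. The case $t=0$ proves condition (c).

If $\operatorname{rank}Q_t=j$, the clock advances by $\bar\eta ja_s/k$. This exceeds $\ell_{s+j}-\ell_s$ by an amount in $[0,jd]$. No register beyond $w_s$ moves. The claim follows by induction.

**Step 3: the initial perturbation.** Let $t_1$ be the first time with $s_t>k$, so that $s_{t_1}\le2k$. Before $t_1$ there are between $1$ and $k$ steps with $1\le s_t\le k$.

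In each such step, (7) gives $\|w^+\|\le2\|w\|+\sigma$, so $\|w\|\le2^k\sigma$ throughout. The gradient of $\tilde\varphi$ in $w_0$ is then $-\sigma V$. Each step therefore increases $\langle V,w_0\rangle$ by at least
$$\frac{\eta\sigma}{2k}-\gamma2^k\sigma\ge\frac{\eta\sigma}{4k}.$$
It follows that $t_1<t_*$ and $|w^{t_1}|\ge N^{-9}$.

**Step 4: growth.** For $i\le n_0$ we have $s_{t_1+i}\le n$. By Step 2, inequality (8) applies at every step from $t_1$ until $\min\{t_*,t_1+n_0\}$. Since $Y\le1$,
$$\Pr(t_*>t_1+n_0)\le\mathbb E\big[|w^{t_1+n_0}|^{-2}\,\mathbb 1\{t_*>t_1+n_0\}\big]\le N^{18}(1-\varrho)^{n_0}\le\frac1N.$$

**Step 5: the risk.** Suppose $t_*\le t_1+n_0$. For $t\le t_*$ we have $\bar X^t\le na=1/4$. The first bound in (4) is then at least $a/32$, which has order $1/\log N$.

At time $t_*$, Lemma A.1 applied to $\psi$ gives
$$p^{t_*+1}\ge p^{t_*}+\frac{\eta\gamma}{2k}(Y-p^{t_*})_+\ge\frac{\eta\gamma Y}{2k}.$$
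Since $p^t$ never decreases, the second bound in (4) is $\Omega(Y^2)=\Omega(\log^{-3}N)$ for all $t>t_*$. Finally, $D=O(knN)=O(N\log N)$. ∎

### B.4 Proof of Theorem 4.8

Constants in this proof depend only on $\eta$, and $N$ is large. Define
$$r_s=\frac{\eta\sigma}4\Big(1+\frac{\eta^2}{64}\Big)^{(s-2)/2},\qquad\bar n=\min\{s:r_s\ge1\},\qquad a=\frac1{4\sqrt{\bar n}},\qquad Y=\frac{\eta^2a}{300}.$$
Let $n=\min\{s:r_s>Y\}\le\bar n$ and $T_0=n+\lceil24/(\eta Y^2)\rceil$. Both $\bar n$ and $T_0$ are $O(\log N)$.

**Step 1: the law.** Let $m=2T_0^2$ and $k=m+2$. Fix an orthonormal basis $u,u',e_1,\dots,e_m$ of $\mathbb R^k$. With probability $1/\bar\kappa$, take $Q=I$. Otherwise take the projector onto $u+e_j$, with $j$ uniform. Then $I/\bar\kappa\preceq M\preceq I$.

Let $\mathcal E$ be the event that the first $T_0$ projectors have rank one and distinct indices $j_0,j_1,\dots$. A union bound over pairs of indices gives
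$$\Pr(\mathcal E)\ge\tfrac34(1-1/\bar\kappa)^{T_0}\ge\tfrac34e^{-2T_0/\bar\kappa}.$$
We work on $\mathcal E$.

**Step 2: the template.** Take $k'=n_1=1$, $U=V=u$, $\epsilon=1$, $\gamma=1/6$ and $\beta=Y$. Let $B$ project onto the span of the $e_j$. Put $\theta_s=r_s$ for $2\le s<n$, and $\theta_n=0$. Here $\omega_*=1/2$.

For $0\le s\le n-2$, set $d_s=32(r_{s+1}^2+\lambda)/(\eta a)$. Summing the geometric series gives
$$\sum_sd_s\le\frac{32}{\eta a}\Big(\frac{65Y^2}{\eta^2}+n\lambda\Big)\le\frac{\eta a}{16}.$$
For $s<n$, define
$$a_s=a-\sum_{i<s}d_i,\qquad\ell_s=a_s+\frac\eta4\sum_{i<s}a_i.$$
Then $a_s\ge a/2$, $\ell_{s+1}-\ell_s\ge\eta a/16$ and $\ell_{n-1}\le na$.

Write $\bar X=\langle u,X\rangle$, and put
$$A_n=\tfrac14-\tfrac12\langle u',X\rangle,\qquad A_s=b_s-a_s\bar X-\tfrac12\langle u',X\rangle\quad(s<n).$$
Choose the intercepts so that $A_{n-1}=A_n$ when $\bar X=\ell_{n-1}$, and
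$$A_s-A_{s+1}=d_s\Big(\frac{\ell_s+\ell_{s+1}}2-\bar X\Big)\qquad(s\le n-2).\tag{10}$$
Evaluating at $\bar X=\ell_{n-1}$ shows that $b_s\le\frac14+na^2\le\frac5{16}$. Condition (a) follows, and (b) holds with $X^\star=\frac34u'$.

**Step 3: deterministic growth.** We claim that piece $s$ is active at each time $s<n$. We prove this together with the following description of the state at time $s$:

- $\bar X^s=\ell_s-a_s$;
- $w^s=0$ for $s\le1$, and $|w^s|=r_s$ for $s\ge2$;
- $w^s_{s'}=0$ for $s'\ge s$, and $\langle u,w^s_{s'}\rangle\ge0$ for all $s'$.

The description holds at $s=0$. Assume it at time $s$. The proximal point for piece $s$ has clock value $\ell_s$ and $\langle u',\hat X\rangle=1/2$. The $w$-gradient $h$ of the envelope of that piece is zero for $s=0$. For $s=1$, its only nonzero register is $h_0=-\sigma u$. For $s\ge2$, it is
$$h_{<s}=\tfrac12Bw_{<s},\qquad h_s=-\tfrac12r_su.$$
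Indeed, $|\hat w_{<s}|=\langle u,\hat w_s\rangle=r_s/2$ at $\hat w=w-h$, so $h$ is a subgradient of $q_s$ there.

At this proximal point, $0\le q_{s'}\le r_{\max\{s,s'\}}^2+\lambda$ for all $s'<n$. By (10), for $s'\ne s$ with $s'<n$,
$$A_s-A_{s'}\ge\frac{\eta a}{32}\,d_{\max\{s,s'\}-1}=r_{\max\{s,s'\}}^2+\lambda.$$
Also $A_s\ge A_{n-1}\ge A_n=0$ there, and $q_n=0$. Hence piece $s$ is active. The case $s=0$ proves condition (c).

The index $j_s$ is new, so all registers are orthogonal to $e_{j_s}$ and $Q_sBw=0$. The function $\tilde\psi$ does not depend on the $u$-components of $w$, and it is even in the $e_{j_s}$-components. Thus $Q_s$ also annihilates $\nabla_w\tilde\psi$.

We have $Q_su=\frac12(u+e_{j_s})$, $Q_su'=0$ and $1-3\gamma=\frac12$. The clock therefore advances by $\eta a_s/4$. The only change in $w$ is
$$w_0\leftarrow\frac{\eta\sigma}4(u+e_{j_1})\quad(s=1),\qquad w_s\leftarrow\frac{\eta r_s}8(u+e_{j_s})\quad(s\ge2).$$
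This completes the induction and gives $|w^n|=r_n>Y$.

**Step 4: the risk.** A step $t<T_0$ changes $Bw$ only in its $e_{j_t}$-components, which were zero. Hence $|w^t|\ge Y$ for $n\le t\le T_0$.

During these steps, as long as $p\le1/2$, we have $|w|-\beta p\ge Y/2$. Lemma A.1 applied to $\psi$ then gives $\tau\ge Y/4$, so each step increases $p$ by at least
$$\eta\cdot\frac16\cdot\frac12\cdot Y\cdot\frac Y4=\frac{\eta Y^2}{48}.$$
Thus $p^{T_0}\ge1/2$. For all $t\ge T_0$, the second bound in (4) is at least $\frac1{12}\cdot\frac1{80}>10^{-3}$.

For $t\le T_0$ we have $\langle u',X^t\rangle=0$, so the first bound in (4) equals $1/16$. Finally, $k=O(\log^2N)$ and $D=O(N\log N)$. ∎

### B.5 Proof of Proposition 4.10

(a) The bound $\chi\le\kappa$ follows from $R\preceq M/c$. Since $\operatorname{tr}R=\operatorname{tr}(M^{-1}\mathbb EQ)=k$, we have $\chi\ge1$, with equality if and only if $R=I$. If $Q$ commutes with $M$, then $R=M^{-1}\mathbb EQ=I$.

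Conversely, let $P=M^{-1/2}QM^{1/2}$. Since $P^2=P$,
$$\tfrac12\mathbb E\|P-P^\top\|^2=\mathbb E\|P\|^2-\mathbb E\operatorname{tr}P=\operatorname{tr}(MR)-\operatorname{tr}M.$$
If $R=I$, then $P$ is almost surely symmetric, which means $QM=MQ$.

(b) Let $\rho_i$ be the probability of $\Pi_i$. Since $\rho_i\Pi_i\preceq M$, the matrix $\sqrt{\rho_i}\,M^{-1/2}\Pi_i$ has operator norm at most $1$. Hence $\rho_i\Pi_iM^{-1}\Pi_i\preceq\Pi_i$, and summing gives $R\preceq\sum_i\Pi_i$. The ranges span $\mathbb R^k$ because $M\succ0$. If they are linearly independent, both sides have trace $k$, so they are equal. ∎
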